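# Expected Synthesis Time under Row Constraints: Many Strands, Look-Ahead, and Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row of a DNA synthesis array holds $k$ strands, at most one of which may grow in each cycle of a periodic synthesis sequence. We study the expected completion time for independent uniform strands of length $L\to\infty$ over $q$ letters. For $k=2$, Moav, Gabrys, and Yaakobi proved that the laggard-first policy needs $(q+3)L/2+O(1)$ cycles and is asymptotically optimal without look-ahead. We prove its optimality for every $k$, with value $(k+\frac{q-1}{2})L+O(1)$. With $w$ symbols of look-ahead, we show that the optimal coefficient of $L$ is $k+\frac{q-1}{2(w+1)}+O_{q,w}(k^{-1/2})$. For two strands known in advance, the optimal coefficient is $(q+2)/2+o(1)$ as $q\to\infty$, and we improve its lower bound for every $q$. Finally, for all $k,q\ge2$, even an optimal offline schedule has an expected number of idle cycles that is linear in $L$.

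## I. Introduction

Synthesis is one of the costly steps in DNA data storage. A synthesizer offers nucleotides in a fixed periodic order, and a strand grows when its next symbol is offered [2]. In a dense array, neighboring sites interfere with one another. The array model of [3] expresses this by allowing only one strand of each row to grow per cycle, so the strands of a row must be scheduled.

Moav, Gabrys, and Yaakobi [1] analyzed this problem for two random strands. Their main result is that the laggard-first (LF) policy has expected completion time $(q+3)L/2+O_q(1)$, and that no policy without look-ahead has a smaller leading term. They also analyzed one-symbol look-ahead for binary strands and gave lower bounds for offline schedules. Rows with more strands were left open. For $q\ge4$, the optimal offline coefficient was located only in the interval $[\frac{q+1}2,\frac{q+3}2]$.

We first extend their main theorem to any number of strands, keeping the constant error term. The same method determines the value of any fixed look-ahead as the number of strands grows.

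We then turn to offline schedules. For two strands and $q\to\infty$, the optimal coefficient approaches the midpoint of the interval above. In this limit, advance knowledge removes exactly half of the delay caused by the row constraint. For fixed $q$, the offline coefficient exceeds $k$ by an amount that tends to zero as $k\to\infty$, but is positive for every $k$.

Table I compares the results. We do not determine the offline coefficient for any fixed $k,q\ge2$. For two binary strands it now lies in $[2.056,\,7/3]$, where the upper bound is that of [1].

**Table I.** The coefficient of $L$ in the optimal expected completion time.

| Setting | Known from [1] | This paper | Proof |
|---|---|---|---|
| No look-ahead | $\frac{q+3}2$ for $k=2$ | $k+\frac{q-1}2$ for all $k$ | Theorem 1 |
| Look-ahead $w$ | $\le\frac73$ for $k=q=2$, $w=1$ | $k+\frac{q-1}{2(w+1)}+O_{q,w}(k^{-1/2})$ | Theorem 2 |
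| Offline, $k=2$, $q\to\infty$ | in $[\frac{q+1}2,\frac{q+3}2]$ | $\frac{q+2}2+o(1)$ | Theorem 3 |
| Offline, $k=2$, all $q$ | $\ge\frac{q+1}2$ | $\ge\frac{q+1}2+0.37$ | Theorem 4 |
| Offline, $k=2$, $q=2,3,4$ | $\ge2.03,\ 2.03,\ 2.5$ | $\ge2.056,\ 2.42,\ 2.9$ | Theorem 4 |
| Offline, all $k,q\ge2$ | $>k$ for $k=2$ | $\ge k+e^{-O(k^2\ln^8k)}$ | Theorem 5 |

Section II defines the model and reviews related work. Section III treats online policies, Section IV treats two strands over a large alphabet, and Section V proves the remaining offline lower bounds. Four auxiliary proofs are given in the Appendix.

## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Let $k,q\ge2$ and $\Sigma_q=\{0,\dots,q-1\}$. A row consists of $k$ independent uniform strands in $\Sigma_q^L$. Time slot $t\ge1$ *offers* the letter $(t-1)\bmod q$. A *period* consists of $q$ consecutive slots, the first of which offers $0$.

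The *pending symbol* of a strand is its first unsynthesized symbol. In each slot, a *schedule* either idles or *advances* one strand whose pending symbol is offered. A *tie* is a slot in which several strands can advance. A schedule is *greedy* if it idles only when no strand can advance. We write $T_*$ for the minimum completion time. It is attained by a greedy schedule [1, Lemma 1].

**Definition 1.** A policy has *look-ahead $w$* if each action depends only on the past, on the first $w+1$ unsynthesized symbols of every strand, and on independent randomness. The class of these policies is $\mathcal P_w$. The completion time of a policy $\Pi$ is $T_\Pi$.

When convenient, we extend the strands to infinite i.i.d. sequences. "With high probability" refers to $L\to\infty$ with all other parameters fixed. Limits in $k$ or $q$ are taken afterwards.

### B. Problem Statement

Two schedules can be concatenated after waiting fewer than $q$ slots for a new period. Hence $\mathbb E[T_*]+q$ is subadditive in $L$, and the limit
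$$c_{k,q}:=\lim_{L\to\infty}\mathbb E[T_*]/L$$
exists. There are $kL$ symbols, and one strand alone takes expected time $(q+1)L/2$. Thus $c_{k,q}\ge\max\{k,\frac{q+1}2\}$.

**Problem 1.** Find the leading term of $\inf_{\Pi\in\mathcal P_w}\mathbb E[T_\Pi]$.

**Problem 2** (the first-order form of [1, Problem 1]). Find $c_{k,q}$.

### C. Previous Work

Synthesis time under a periodic sequence was studied by Lenz et al. [2], and the row constraint comes from [3]. The closest work is [1]. From it we take the LF policy, the plan of treating total progress and imbalance separately, and an exchange argument for binary strands.

Section III views a row as a closed queueing network. Quadratic potentials are a standard way to bound the throughput of such networks; see Jin, Ou, and Kumar [4]. Our look-ahead policy is in the spirit of the workload-balancing rules of Harrison and Wein [5].

Section IV tracks the furthest point reachable with a given number of delays, as Myers [6] does for edit distance. Passing to a solvable model on blocks follows the approach of Kiwi, Loebl, and Matoušek [7] to longest common subsequences. The solvable model here is exponential last-passage percolation, for which we quote results from [8] and [9].

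Lemma 3 is a variant of the regularity lemma for words [10] and of the local repetition lemma [11]. Obstructing a directed path by using many scales is reminiscent of Chayes' theorem on fractal percolation [12]. We also use Dudley's chaining method and standard concentration inequalities, for which see [13].

## III. Expected Synthesis Time of Online Policies

### A. Lower Bound for the General Case

A *pool of size $m$* is a multiset of $m$ letters. In each slot it is either *served* or *skipped*. Serving removes one copy of the offered letter, which must be present. It then inserts a uniform letter that is independent of the past, including the decision to serve. Let $\nu_s$ be the number of copies of the offered letter at the start of slot $s$, and put $\rho_m:=m+\frac{q-1}2$.

**Lemma 1.** Consider the slots between two stopping times of finite mean. Suppose that $A$ of them are served and $I$ are skipped. Conditionally on the history at the first stopping time,
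$$\Big|\,\mathbb E\Big[mI-q\sum_{s\text{ skipped}}\nu_s-\frac{q-1}2A\Big]\Big|\le qm^2. \tag{1}$$
In particular,
$$m\,\mathbb E[A+I]\ge\rho_m\mathbb E[A]-qm^2. \tag{2}$$
If the pool is served whenever possible, then also
$$m\,\mathbb E[A+I]\le\rho_m\mathbb E[A]+qm^2. \tag{3}$$

*Proof:* The *offset* of a letter is the number $j\in\{0,\dots,q-1\}$ of slots until it is offered. Let $n_j$ count the pool letters of offset $j$, and define
$$\Phi:=\sum_{j=0}^{q-1}\Big(jn_j+q\binom{n_j}2\Big)\in[0,qm^2].$$
This is the total time the pool letters would wait if they were removed as early as possible and not replaced.

In a skipped slot, the offsets equal to $0$ become $q-1$ and all others decrease by one. So $\Phi$ changes by $-m+qn_0$.

In a served slot, the removal changes $\Phi$ by $-q(n_0-1)$. Updating the other offsets changes it by $-(m-1)+q(n_0-1)$. The insertion changes it by $\frac{q-1}2+(m-1)$ in expectation. The expected total is $\frac{q-1}2$, whatever the state.

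The increments are bounded, so optional stopping gives (1). Since $mI-\frac{q-1}2A=m(A+I)-\rho_mA$, inequalities (2) and (3) follow. ∎

**Proposition 1.** Every $\Pi\in\mathcal P_w$ satisfies
$$\mathbb E[T_\Pi]\ge\Big(k+\frac{q-1}{2(w+1)}\Big)L-qk(w+1).$$

*Proof:* We may assume $\mathbb E[T_\Pi]<\infty$. The first $w+1$ unsynthesized symbols of the extended strands form a pool of size $m=k(w+1)$. It is served exactly $kL$ times up to slot $T_\Pi$. Apply (2). ∎

### B. The Laggard-First Policy

**Definition 2.** Among the strands that can advance, LF advances one with the fewest synthesized symbols, preferring the smallest index.

**Theorem 1.** For all $k,q\ge2$,
$$\mathbb E[T_{\rm LF}]=\Big(k+\frac{q-1}2\Big)L+O_{k,q}(1),$$
and every $\Pi\in\mathcal P_0$ satisfies $\mathbb E[T_\Pi]\ge(k+\frac{q-1}2)L-qk$.

The case $k=2$ is [1, Theorems 1 and 4]. Lemma 1 gives the total rate of progress, so it remains to show that the strands finish together. Run LF on infinite strands. Let $d_a(n)$ be the number of the first $n$ advances made by strand $a$, minus $n/k$.

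**Claim 1.** Under LF, $\sup_n\mathbb E\|d(n)\|_1<\infty$.

The reason is that $m$ strands lying far behind the others behave as a separate pool. Their average rate is then $1/\rho_m$, which exceeds the overall average $1/\rho_k$. The proof is in the Appendix.

*Proof of Theorem 1:* The lower bounds are Proposition 1 with $w=0$.

On infinite strands, a strand with at least $L$ synthesized symbols never wins a tie against one with fewer than $L$. The first $L$ symbols of each strand are therefore synthesized in the same slots as in the finite process.

Let $\tau$ be the slot of advance number $kL$ in the infinite process. By (3), $\mathbb E[\tau]\le\rho_kL+qk$. After slot $\tau$, at most $\|d(kL)\|_1$ required symbols remain. Until they are exhausted, at least one is synthesized in every $q$ consecutive slots. Hence $T_{\rm LF}\le\tau+q\|d(kL)\|_1$, and Claim 1 completes the proof. ∎

### C. The Parking Policy

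Proposition 1 is asymptotically tight for every look-ahead when the row is long.

**Theorem 2.** For all $q\ge2$ and $w\ge1$ there is a constant $C_{q,w}$ such that, for every fixed $k\ge2$,
$$k+\frac{q-1}{2(w+1)}-o(1)\le\frac1L\inf_{\Pi\in\mathcal P_w}\mathbb E[T_\Pi]\le k+\frac{q-1}{2(w+1)}+\frac{C_{q,w}}{\sqrt k}+o(1)$$
as $L\to\infty$. Consequently, $c_{k,q}-k\to0$ as $k\to\infty$ for every fixed $q$.

By (1), a good policy should idle only when few visible symbols equal the offered letter. We arrange this by keeping most strands parked in front of a run of equal symbols.

Cut the infinite strands into blocks of length $\ell:=w+1$, and keep one first-in first-out queue for each letter. The policy works in *phases*. At the start of a phase, the strands outside the queues are called *free*, and each is at a block boundary.

1. Every free strand inspects its next block. If the block is constant, the strand joins the queue of that letter. Otherwise it becomes *active*. Let $N_{j,\sigma}$ count the active strands whose block has letter $\sigma$ in position $j$.
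2. For $j=1,\dots,\ell$, run $\max_\sigma N_{j,\sigma}$ periods, during which every active strand synthesizes position $j$ of its block. Then run one further period.
3. Throughout Step 2, a slot not used by an active strand is *spare*. It goes to the head of the offered letter's queue, and is idle if that queue is empty. A head leaves its queue on completing its block and waits for the next phase.

An *epoch* starts with all strands free and runs $k^3$ phases. It ends with a *cleanup* of at most $k\ell$ periods, which completes the blocks still in the queues. Let $F_i$ be the number of free strands after $i-1$ phases.

**Claim 2.** $\sum_{i=1}^{k^3+1}\mathbb E[F_i^3]=O_{q,w}(k^3)$.

Indeed, a phase parks a constant fraction of the free strands on average and releases only $O(\sqrt{F_i}+1)$. The Appendix gives the details.

*Proof of Theorem 2:* The lower bound is Proposition 1. For the upper bound, Theorem 1 allows us to assume $k\ge4q^2$. Implicit constants depend only on $q$ and $w$.

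Let $A$ and $I$ count the advances and idle slots in the phases of one epoch. Every phase contains an advance, so $A\ge k^3$. We use the pool formed by the first $\ell$ unsynthesized symbols of all strands.

Consider an idle slot $s$ of phase $i$. The queue of the offered letter is empty, so a strand waiting behind the head of a queue contributes nothing to $\nu_s$. Every other strand is either a head or is free at the end of the phase. Therefore
$$\nu_s\le\ell(F_{i+1}+q)\le\ell\sqrt k+\ell(F_{i+1}+q)^2/\sqrt k.$$
Phase $i$ has at most $q(\ell F_i+1)$ slots. Claim 2 and the inequality $xy^2\le x^3+y^3$ for $x,y\ge0$ give
$$\mathbb E\sum_{s\text{ idle}}\nu_s\le\ell\sqrt k\,\mathbb E[I]+O(k^{5/2}).$$
Now (1) yields $\ell(k-q\sqrt k)\mathbb E[I]\le\frac{q-1}2\mathbb E[A]+O(k^{5/2})$, and hence
$$k\,\frac{\mathbb E[I]}{\mathbb E[A]}\le\frac{q-1}{2\ell}+O(k^{-1/2}). \tag{4}$$
The cleanup adds $O(k)$ slots, so (4) remains true when $A$ and $I$ refer to the whole epoch, as they do from now on.

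Repeat the epochs, shifting the strand labels cyclically each time. Every epoch starts on uninspected blocks. Groups of $k$ consecutive epochs are thus i.i.d. and of bounded length. A group has mean length $k\,\mathbb E[A+I]$, and in it each strand makes $\mathbb E[A]$ advances on average and always at least one. By the law of large numbers and bounded convergence, all strands reach length $L$ in expected time
$$k\big(1+\mathbb E[I]/\mathbb E[A]\big)L+o(L).$$

On finite strands, the policy simulates the extensions with its own randomness and idles in place of their advances. It belongs to $\mathcal P_w$, so (4) proves the upper bound. The last assertion follows by letting $k\to\infty$ and then $w\to\infty$. ∎

## IV. Optimal Offline Schedules for Two Strands

**Theorem 3.** As $q\to\infty$,
$$c_{2,q}=\frac{q+2}2+o(1).$$

We first reduce the problem to minimizing the number of ties, and then identify the large-alphabet limit of that problem.

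### A. Ties and Delays

Let $\mathbf x,\mathbf y$ be infinite strands. Prepend $x_0=y_0=q-1$, and add a slot $0$ offering $q-1$, so that the process starts with a tie. Let $T'$ be the earliest slot by which both $x_L$ and $y_L$ can be synthesized. Then $T_*\le T'\le T_*+q$.

Let $U_i$ be the slot in which $x_i$ would be synthesized if $\mathbf x$ were alone, and define $V_j$ likewise for $\mathbf y$. The sets $\mathcal U=\{U_i\}$ and $\mathcal V=\{V_j\}$ are independent renewal processes started at $0$, with steps uniform on $\{1,\dots,q\}$.

In a greedy schedule, each tie delays its loser by exactly $q$ slots. If $\mathbf x$ has lost $m$ ties and $x_i$ is pending, then $x_i$ is next offered in slot $U_i+mq$. Thus, if a tie in slot $t$ leaves the loss counts at $(m,n)$, the next tie is in slot
$$\min\big((\mathcal U+mq)\cap(\mathcal V+nq)\cap[t+q,\infty)\big). \tag{5}$$

A greedy schedule is specified by the word $\omega$ over $\{\mathrm X,\mathrm Y\}$ that lists the losers of its ties. Each newly pending symbol equals the other strand's pending symbol with probability $1/q$, independently of the past. This gives the following property.

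**(B)** For a fixed infinite word $\omega$, the advances after slot $0$ are ties independently with probability $1/q$.

**Claim 3.** Some greedy schedule synthesizes $x_L$ and $y_L$ by slot $T'$. If it has $D$ ties up to that slot, then
$$2T'+2q\ge U_L+V_L+qD. \tag{6}$$

*Proof:* Take an optimal greedy schedule for the finite strands, and extend it by letting a finished strand lose every tie against an unfinished one. Let $(m,n)$ be the loss counts after slot $T'$. Both pending symbols then have index above $L$ and are offered within $q$ slots. So $U_L+mq\le T'+q$ and $V_L+nq\le T'+q$. Add these inequalities. ∎

For a finite word $\omega$, let $t(\omega)$ be the slot of the first tie that $\omega$ does not resolve. The word has *type* $(m,n)$ if it contains $m$ letters X and $n$ letters Y. Define
$$G(m,n):=\max\{t(\omega):\omega\text{ has type }(m,n)\}.$$
For a fixed sequence of types $(m_i,n_i)_{i\ge1}$, put $S_0=0$. Let $S_i$ be the latest tie reachable from the tie $S_{i-1}$ by a word of type $(m_i,n_i)$.

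**Claim 4.** The increments $S_i-S_{i-1}$ are independent and are distributed as $G(m_i,n_i)$. If $\omega$ is a concatenation of words of types $(m_1,n_1),\dots,(m_j,n_j)$, then $t(\omega)\le S_j$.

*Proof:* The second assertion follows by induction, because (5) is nondecreasing in $t$.

For the first, let $(a_\omega,b_\omega)$ be the indices of the pending symbols at the tie $t(\omega)$. The event $\{a_\omega\le a,\ b_\omega\le b\}$ depends only on $x_0,\dots,x_a$ and $y_0,\dots,y_b$. Among words of one type, both indices increase with $t(\omega)$. The indices at $S_1$ are therefore the coordinatewise maximum of these pairs, and the event that they equal $(a,b)$ depends only on the same two prefixes. Conditionally on these indices and prefixes, the remaining renewal steps are i.i.d. uniform. The process thus restarts at $S_1$ as an independent copy, and we iterate. ∎

### B. Connection to Last-Passage Percolation

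Give the sites of $\mathbb Z_{\ge0}^2$ independent exponential weights of mean one, except that the origin has weight zero. Let $\mathcal G(m,n)$ be the maximum weight of an up-right path from the origin to $(m,n)$. We use two published results.

- Almost surely, $\mathcal G(K,K)/K\to4$ as $K\to\infty$ [8].
- Suppose the weights on the two axes are doubled. Then the increments of the passage time along any fixed row or column are i.i.d. exponential with mean two [9, Lemma 4.2 with $\varrho=1/2$].

By the second result, $\mathcal G(m,n)$ is at most a sum of $m$ i.i.d. exponentials of mean two plus a sum of $n$ such variables. The two sums may be dependent, but the Cauchy–Schwarz inequality gives
$$\mathbb E\,e^{\theta\mathcal G(m,n)}\le(1-4\theta)^{-(m+n)/2}\qquad(0<\theta<1/4). \tag{7}$$

**Lemma 2.** Let $\lambda:=4/(q+1)^2$. For fixed $m,n$ and $0<\theta<1/4$, as $q\to\infty$,
$$\mathbb E[\lambda G(m,n)]\to\mathbb E[\mathcal G(m,n)],\qquad\mathbb E\,e^{\theta\lambda G(m,n)}\to\mathbb E\,e^{\theta\mathcal G(m,n)}.$$

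The proof, given in the Appendix, shows that the sets of possible ties for different values of $m-n$ become independent Poisson processes.

*Proof of Theorem 3:* For the upper bound, fix $K\ge1$ and use the type $(K,K)$ repeatedly. Put $\mu:=\mathbb E[G(K,K)]-Kq$, which is positive because $G(K,K)\ge2Kq$. At the tie $S_j$, the pending indices $a,b$ satisfy $U_a=V_b=S_j-jKq$.

Take $j=\lceil(1+\varepsilon)(q+1)L/(2\mu)\rceil$. By Claim 4 and the law of large numbers, with high probability $S_j-jKq>\max\{U_L,V_L\}$. In that case $T_*\le S_j$. Since $\mathbb E[S_j]=j(\mu+Kq)$ and $T_*\le2qL$ always, letting $\varepsilon\to0$ gives
$$c_{2,q}-\frac{q+1}2\le\frac{Kq(q+1)}{2\mu}.$$
By Lemma 2, the right side tends to $2K/\mathbb E[\mathcal G(K,K)]$ as $q\to\infty$. By [8] and Fatou's lemma, the upper limit of this quantity as $K\to\infty$ is at most $1/2$.

For the lower bound, fix $\varepsilon\in(0,1)$. Choose $\theta\in(0,1/4)$ with $(1-4\theta)^{-1/2}\le e^{(2+\varepsilon)\theta}$, and then $K$ with $K+1<e^{\varepsilon\theta K}$. By (7) and Lemma 2, every sufficiently large $q$ satisfies
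$$\sum_{m=0}^K\mathbb E\,e^{\theta\lambda G(m,K-m)}\le e^{(2+2\varepsilon)\theta K}.$$
Cut each word of length $jK$ into $j$ pieces of length $K$. Apply Claim 4 and Markov's inequality to each sequence of types, and sum over these sequences. This gives
$$\Pr\Big(\max_{|\omega|=jK}t(\omega)>\frac{(2+3\varepsilon)jK}{\lambda}\Big)\le e^{-\varepsilon\theta Kj}.$$

Let $j$ be the largest integer with $(2+3\varepsilon)jK/\lambda\le(1-\varepsilon)(q+1)L/2$. With high probability, every greedy schedule has at least $jK$ ties by slot $U_L\le T'$. Taking expectations in (6) yields
$$c_{2,q}-\frac{q+1}2\ge\frac q{q+1}\cdot\frac{1-\varepsilon}{2+3\varepsilon}.$$
Let $q\to\infty$ and then $\varepsilon\to0$. ∎

## V. Lower Bounds on Expected Synthesis Time

### A. Two Strands

Theorem 3 gives no bound for a particular alphabet, so we complement it with explicit estimates.

**Theorem 4.** For every $q\ge2$, we have $c_{2,q}\ge\frac{q+1}2+0.37$. Moreover, $c_{2,2}\ge2.056$, $c_{2,3}\ge2.42$, and $c_{2,4}\ge2.9$.

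*Proof, except for the bound $2.056$:* Fix $0<\alpha<1/q$ and let $m=\lfloor2\alpha L\rfloor$. Whether a greedy schedule has at most $m$ ties among the $2L$ advances after slot $0$ depends on $\omega$ only through its first $m+1$ letters. By (B) and the Chernoff bound, the probability that some greedy schedule does so is at most
$$2^{m+1}e^{-2L\Lambda},\qquad\Lambda:=\alpha\ln(q\alpha)+(1-\alpha)\ln\frac{1-\alpha}{1-1/q}.$$
The schedule of Claim 3 makes these $2L$ advances by slot $T'$. Hence, whenever $\Lambda>\alpha\ln2$, inequality (6) gives $c_{2,q}\ge\frac{q+1}2+q\alpha$.

For $\alpha=0.37/q$, the inequality $\ln z\ge1-1/z$ gives
$$q(\Lambda-\alpha\ln2)\ge0.37\ln0.185+0.63>0.$$
For $q=3$ and $\alpha=0.14$, we have $\Lambda>0.0975>\alpha\ln2$. For $q=4$ and $\alpha=0.1$, we have $\Lambda>0.072>\alpha\ln2$. ∎

### B. Binary Case

We combine the exchange argument of [1] with greediness. In this subsection there is no slot $0$, and X and Y denote the actions of advancing $\mathbf x$ and $\mathbf y$.

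*Proof that $c_{2,2}\ge2.056$:* Let $\tau\le T_*\le4L$ be the least number of slots in which $2L$ advances in total can be made on the infinite strands. Take the lexicographically first such schedule, with $\mathrm X<\mathrm Y<\mathrm{IDLE}$. It has two properties.

First, it is greedy. Otherwise we could advance a strand in an idle slot and cancel its next advance, if there is one. This contradicts either the lexicographic choice or the minimality of $\tau$.

Second, it has no consecutive actions $\mathrm Y,u,\mathrm X,v$ with $u\ne\mathrm X$ and $v\ne\mathrm Y$. The two pairs involve different strands and are offered the same letters, so they could be swapped.

Describe the state by $ab$, where $a=0$ if $\mathbf x$ can advance and $a=1$ otherwise, and $b$ does the same for $\mathbf y$. Add a prime if $\mathbf x$ has lost a tie since its last advance. If $\mathbf x$ advances from a primed state, then $\mathbf y$ advanced two slots earlier, so the second property forces the next action to be Y.

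Except in the last slot, the action in state $00'$ is therefore Y. A tie immediately after $01'$ must also be resolved by Y, so we label it $00'$ as well. The first $\tau-1$ slots follow the transitions below. The last column defines a test function $\varphi$.

| State | Action and next state | $\varphi$ |
|---|---|---|
| $00$ | X: $01$ or $11$; Y: $10'$ or $11'$ | $1$ |
| $01$ | X: $00$ or $10$ | $1.128$ |
| $10$ | Y: $00$ or $01$ | $1.128$ |
| $11$ | IDLE: $00$ | $0.125$ |
| $00'$ | Y: $10'$ or $11'$ | $0.335$ |
| $01'$ | X: $00'$ or $10$ | $0.776$ |
| $10'$ | Y: $00'$ or $01'$ | $0.589$ |
| $11'$ | IDLE: $00'$ | $0.042$ |

Give each advancing transition weight $0.53$ and each idle transition weight $1/8$. In every row, the weighted sum of $\varphi$ over the next states is at most $\varphi$ at the current state. For instance, the first row gives $0.53\cdot1.884<1$. Hence the paths of any given length have total weight $O(1)$, where weights multiply along a path.

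Each advancing transition prescribes one new symbol. A given path with $2L-1$ advances is thus consistent with the strands with probability at most $2^{-(2L-1)}$. Summing over paths with at most $0.056L$ idle slots gives
$$\Pr(\tau\le2.056L)\le O(L)\cdot1.06^{-2L}\,8^{0.056L}.$$
This tends to zero because $2\ln1.06>0.1165>0.056\ln8$. ∎

### C. General Case

By Theorem 2, the offline overhead $c_{k,q}-k$ vanishes as $k\to\infty$. We now show that no finite number of strands eliminates it.

**Theorem 5.** There is an absolute constant $C$ such that, for all $k,q\ge2$,
$$c_{k,q}\ge k+\exp(-Ck^2\ln^8k).$$

Since $c_{k,q}\ge c_{2,q}$, Theorems 4 and 5 together give $c_{k,q}>\max\{k,\frac{q+1}2\}$.

For large $k$ there are too many interleavings for a direct union bound. We show instead that every interleaving uses the strands at nearly steady rates on some scale. On that scale it has too little freedom to cancel their random fluctuations.

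For a small absolute constant $a_0>0$, set
$$\delta:=\frac{a_0}{k\ln^3(2k)},\qquad J:=\Big\lceil\frac{2\ln k}{\delta^2}\Big\rceil,\qquad M:=(kJ)^2.$$
Since the limit $c_{k,q}$ exists, we may assume that $M^{J+1}$ divides $L$. Put $N:=kL$.

For $r\in\{M,M^2,\dots,M^J\}$, cut an interleaving into $B:=N/r$ consecutive *batches* of $r$ symbols. Its *$r$-profile* is $p=(p_0,\dots,p_B)$, where $p_b\in\mathbb Z^k$ records how many symbols of each strand lie in the first $b$ batches. Let $\bar p$ agree with $p$ at the multiples of $M$ and be linear in between. The profile is *regular* if
$$\sum_{b=1}^B\big\|(p_b-p_{b-1})-(\bar p_b-\bar p_{b-1})\big\|_1\le\delta N.$$
The set $\Gamma_r$ of regular $r$-profiles does not depend on the letters of the strands.

**Lemma 3.** Every interleaving has a regular $r$-profile for some $r\in\{M,\dots,M^J\}$.

*Proof:* Each batch defines a probability vector on the strands, namely their shares of its symbols. For $1\le j\le J+1$, let $H_j\in[0,\ln k]$ be the average entropy of these vectors over the batches of size $M^j$.

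The difference $H_{j+1}-H_j$ is the average relative entropy of such a vector with respect to the vector of the enclosing batch of size $M^{j+1}$. For some $j\le J$, this difference is at most $(\ln k)/J\le\delta^2/2$. By Pinsker's and Jensen's inequalities, the average $\ell_1$ distance between the two vectors is then at most $\delta$. This is regularity for $r=M^j$. ∎

Give a letter $\sigma$ the *charge* $(-1)^\sigma$, except that $q-1$ has charge $0$ when $q$ is odd. The charges of the strand symbols are independent and symmetric, have absolute value at most one, and have variance at least $2/3$. Let $Q_b(p)$ be the total charge of batch $b$, and put $\Psi(p):=\sum_b|Q_b(p)|$.

**Lemma 4.** If $a_0$ is a sufficiently small absolute constant, then for every $r\in\{M,\dots,M^J\}$,
$$\Pr\Big(\min_{p\in\Gamma_r}\Psi(p)<0.1B\sqrt r\Big)\le e^{-B/200}.$$

For a single profile, this expresses the usual $\sqrt r$ fluctuation of each batch. The Appendix makes the bound uniform over $\Gamma_r$ by chaining.

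*Proof of Theorem 5:* The letters offered in any interval of slots have total charge in $\{-1,0,1\}$. Hence $|Q_b(p)|$ is at most one plus the number of idle slots during batch $b$. A schedule with $I$ idle slots therefore satisfies $\Psi(p)\le B+I$ on every scale.

By Lemmas 3 and 4, with high probability every schedule has a scale $r$ on which $\Psi(p)\ge0.1B\sqrt r$. For small $a_0$ we have $r\ge M\ge400$, so
$$I\ge0.1B\sqrt r-B\ge B\ge NM^{-J}.$$
Thus $c_{k,q}\ge k(1+M^{-J})$. Finally, $J\ln M=O(k^2\ln^8k)$. ∎

## Appendix

### Proof of Claim 1

Let $W:=\lceil k\rho_k(2qk+1)\rceil$. Condition on the history up to advance $n$, and relabel the coordinates of $d=d(n)$ so that $d_1\le\dots\le d_k$. For $1\le m<k$, put $g_m:=d_{m+1}-d_m$. Let $\Delta_m$ count how many of the next $W$ advances are made by strands $1,\dots,m$.

Let $s$ be the expected duration of these $W$ advances. By (2), $s\ge\rho_kW/k-qk$. If $g_m>W$, strands $1,\dots,m$ have priority over the others throughout, so their pending symbols form a pool that is served whenever possible. Then (3) gives
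$$\mathbb E[\Delta_m]\ge\frac m{\rho_m}(s-qm)\ge\frac{mW}k+\frac{m(k-m)}{k\rho_m}W-2qk\ge\frac{mW}k+1.$$

Let $z:=d(n+W)-d$, so that $\|z\|_2\le W$. Summation by parts gives
$$\langle d,z\rangle=-\sum_{m<k}g_m\Big(\Delta_m-\frac{mW}k\Big).$$
An index with $g_m>W$ contributes at most $-g_m$ in expectation. Any other index contributes at most $W^2\le-g_m+2W^2$. The coordinates of $d$ sum to zero, so $\sum_mg_m\ge\|d\|_2/\sqrt k$. For $d\ne0$, concavity of the square root yields
$$\mathbb E\|d+z\|_2-\|d\|_2\le\frac{2\,\mathbb E\langle d,z\rangle+W^2}{2\|d\|_2}\le-\frac1{\sqrt k}+\frac{3kW^2}{\|d\|_2}.$$

Over $W$ advances, the norm thus changes by at most $W$ and has uniformly negative drift outside a bounded set. Put $Z_n:=e^{\theta\|d(n)\|_2}$. For small $\theta>0$, a second-order expansion gives $\mathbb E[Z_{n+W}]\le\gamma\,\mathbb E[Z_n]+C'$, with $\gamma<1$ and $C'$ independent of $n$. As $Z_n\le e^{\theta W}$ for $n<W$, we obtain $\sup_n\mathbb E[Z_n]<\infty$. ∎

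### Proof of Claim 2

A block is constant with probability $\kappa:=q^{-w}$. Condition on all blocks inspected before phase $i$, and write $F=F_i$. The $F$ new blocks are independent and uniform. So the number of active strands is $\mathrm{Bin}(F,1-\kappa)$, and each $N_{j,\sigma}$ is $\mathrm{Bin}(F,(1-\kappa)/q)$. The number of spare slots is
$$R=q+\sum_{j,\sigma}\Big(\max_{\sigma'}N_{j,\sigma'}-N_{j,\sigma}\Big).$$

A centered binomial variable with $F$ trials has $L^3$ norm $O(\sqrt F)$. The $N_{j,\sigma}$ have a common mean, so $R$ has $L^3$ norm $O_{q,w}(\sqrt F+1)$. Each departure from a queue uses a spare slot, so $F_{i+1}$ is at most $R$ plus the number of active strands. By Minkowski's inequality, the conditional third moment of $F_{i+1}$ is at most
$$\big((1-\kappa)F+O_{q,w}(\sqrt F+1)\big)^3\le(1-\kappa/2)F^3+O_{q,w}(1).$$
Since $F_1=k$, we get $\mathbb E[F_i^3]\le(1-\kappa/2)^{i-1}k^3+O_{q,w}(1)$. Summing over $i$ proves the claim. ∎

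### Proof of Lemma 2

*Step 1: a renewal estimate.* Let $u(s):=\Pr(s\in\mathcal U)$. For $1\le s\le q$, we have $u(s)=q^{-1}(1+1/q)^{s-1}$. For $s>q$, the value $u(s)$ is the average of the preceding $q$ values. Hence $u(s)\le e/q$ for all $s\ge1$.

Cut the positive integers into windows of length $q$. Each value in a window is a convex combination of the values in the previous window. In this combination, each of the last $\lfloor q/2\rfloor+1$ values of the previous window has weight at least $1/(3q)$. Indeed, the first $\lfloor q/2\rfloor$ new values give it weight at least $1/q$ directly, and later values give it weight at least $\lfloor q/2\rfloor/q^2$ through those.

The combinations thus share a common mass of at least $1/6$. The ranges of $u$ on successive windows are therefore nested and shrink by a factor of at most $5/6$. They contain the limit $2/(q+1)$ given by the renewal theorem, so
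$$\Big|u(s)-\frac2{q+1}\Big|\le\frac eq\Big(\frac56\Big)^{\lfloor(s-1)/q\rfloor}. \tag{8}$$

*Step 2: the Poisson limit.* For $d\in\mathbb Z$, let
$$\mathcal C_d:=\{s\in\mathcal U\setminus\{0\}:s+dq\in\mathcal V\setminus\{0\}\}.$$
We claim that any fixed finite family of the sets $\lambda\mathcal C_d$ converges to independent rate-one Poisson processes $\mathcal R_d$ on $[0,\infty)$. It suffices to check the mixed factorial moments of the counts in bounded intervals.

A moment of order $h$ is a sum over $h$-tuples of distinct pairs $(s_i,d_i)$. Here the $d_i$ are prescribed, and each $\lambda s_i$ lies in a prescribed bounded interval, so each $s_i$ has $O(q^2)$ values. View the pairs as distinct edges $(s_i,s_i+d_iq)$ of a bipartite graph. If this graph has $v$ vertices, the probability that all $s_i\in\mathcal C_{d_i}$ is a product of $v$ values of $u$ at positive arguments. It is therefore at most $(e/q)^v$.

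There are $O(q^{2c})$ tuples whose graph has $c$ components. Unless the edges are disjoint, $v\ge2c+1$. So tuples with intersecting edges contribute $O(1/q)$.

Among tuples with disjoint edges, $O(q^{2h-1/2})$ have two of $0,s_1,\dots,s_h$ within distance $q^{3/2}$. They contribute $O(q^{-1/2})$. By (8), every remaining tuple has probability $(1+o(1))\lambda^h$, uniformly. The moment thus converges to the product of the interval lengths, as required.

*Step 3: the recursion.* Since (5) is nondecreasing in $t$, the value $G(m,n)$ is obtained from (5) by taking
$$t=\max\{G(m-1,n),G(m,n-1)\},$$
where terms with a negative argument are omitted and $G(0,0)=0$.

The set $(\mathcal U+mq)\cap(\mathcal V+nq)$ equals $\mathcal C_{m-n}+mq$, apart from a possible point involving $U_0$ or $V_0$. For $m\ne n$, that point is present with probability at most $e/q$. For $m=n\ge1$, it is never selected, since $G(m,m)\ge2mq$. Shifts of order $q$ vanish on multiplication by $\lambda$.

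In the limiting recursion, the value at $(m,n)$ is thus the first point of $\mathcal R_{m-n}$ after the larger of the two preceding values. This threshold is either $0$ or a point of another of the processes, so almost surely it is not a point of $\mathcal R_{m-n}$. The recursion is therefore almost surely continuous in the point configurations, and $\lambda G(m,n)$ converges in distribution to its solution.

Evaluate the limiting recursion in increasing order of $m+n$. When $(m,n)$ is reached, $\mathcal R_{m-n}$ has been examined only up to the value at $(m-1,n-1)$, or not at all if $mn=0$. That value is below the threshold. By the strong Markov property, the waiting times beyond the thresholds are i.i.d. exponential with mean one. Hence the solution has the law of $\mathcal G(m,n)$.

*Step 4: moments.* Consecutive advances of a greedy schedule are at most $q$ slots apart. By (B), each word of type $(m,n)$ satisfies $\lambda t(\omega)\le4(Z_1+\dots+Z_{m+n})/q$, where the $Z_i$ are independent geometric variables of mean $q$. Each $Z_i/q$ is stochastically at most one plus an exponential variable of mean one. There are at most $2^{m+n}$ words, so $\sup_q\mathbb E\,e^{\theta'\lambda G(m,n)}<\infty$ for all $\theta'<1/4$. Taking $\theta'>\theta$ gives the uniform integrability needed for both limits. ∎

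### Proof of Lemma 4

All implicit constants in this proof are absolute. Define
$$\operatorname{dist}(p,p'):=\sum_b\|p_b-p'_b\|_1,\qquad\beta:=\frac{k(J+2)\ln M}M,$$
and let $g(y):=\ln(1+y)+y\ln(1+1/y)$. The function $g$ is increasing. It satisfies $g(y)\le y(1+\ln(1+1/y))$ and $g(y)\le2\sqrt y$.

*Step 1: nets.* We show that, for every $\eta>0$, the set $\Gamma_r$ contains an $\eta N$-net of size at most
$$\exp\big(B(\beta+2k\,g(\delta/\eta))\big). \tag{9}$$
There are at most $(Mr+1)^{kB/M}\le e^{\beta B}$ choices of $\bar p$.

Put $h:=\eta r/(2k)$. Extend each coordinate of $p-\bar p$ linearly between integer times, and record at each integer time the last multiple of $h$ that it has visited. The record starts at $0$ and stays within $h$ of the coordinate. For the record to change by $h$, the coordinate must travel a distance $h$.

By regularity, the increments of the records, divided by $h$, form a vector in $\mathbb Z^{kB}$ of $\ell_1$ norm at most $\delta N/h=ny$, where $n:=2kB$ and $y:=\delta/\eta$. Splitting into positive and negative parts bounds the number of such vectors by
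$$\binom{n+\lfloor ny\rfloor}{n}\le e^{ng(y)}.$$
Two profiles with the same $\bar p$ and the same records are at distance at most $2hkB=\eta N$. Choosing one profile from each class proves (9).

*Step 2: chaining.* Fix $\eta_0\in[\delta,1/2]$. Put $\eta_i:=2^{-i}\eta_0$ and $e_i:=\beta+2k\,g(\delta/\eta_i)$, and let $\mathcal N_i$ be the net for $\eta_i$. Distances are integers, so $\mathcal N_i=\Gamma_r$ for large $i$. We use the standard fact that the maximum of $n$ centered sub-Gaussian variables with variance proxy $v$ has mean at most $\sqrt{2v\ln n}$.

For a fixed profile, $\mathbb E[Q_b^2]\ge2r/3$ and $\mathbb E[Q_b^4]\le3r^2$. Hölder's inequality gives
$$\mathbb E|Q_b|\ge\mathbb E[Q_b^2]^{3/2}/\mathbb E[Q_b^4]^{1/2}\ge0.3\sqrt r.$$
Changing one symbol changes $\Psi(p)$ by at most $2$. So $\Psi(p)$, once centered, is sub-Gaussian with variance proxy $N$. As $\sqrt{NB}=B\sqrt r$,
$$\mathbb E\min_{\mathcal N_0}\Psi\ge B\sqrt r\,\big(0.3-\sqrt{2e_0}\big).$$

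For $i\ge1$, link each $p\in\mathcal N_i$ to some $p'\in\mathcal N_{i-1}$ at distance at most $2\eta_iN$. At most $\operatorname{dist}(p,p')$ symbols have different batch numbers under $p$ and $p'$. Moreover,
$$|\Psi(p)-\Psi(p')|\le\max_{\epsilon\in\{\pm1\}^B}\sum_b\epsilon_b\big(Q_b(p)-Q_b(p')\big).$$
Each sum on the right is a linear form in the charges with at most $2\eta_iN$ nonzero coefficients, all equal to $\pm2$. Its variance proxy is thus at most $8\eta_iN$. There are at most $e^{B(1+e_i)}$ choices of $(p,\epsilon)$. The expected largest change along a link of level $i$ is therefore at most $4B\sqrt r\sqrt{\eta_i(1+e_i)}$. Following the links down to $\mathcal N_0$ gives
$$\mathbb E\min_{\Gamma_r}\Psi\ge B\sqrt r\Big(0.3-\sqrt{2e_0}-4\sum_{i\ge1}\sqrt{\eta_i(1+e_i)}\Big). \tag{10}$$

*Step 3: the parameters.* There are $O(\ln(1/\delta))$ indices with $\eta_i\ge\delta$, and each satisfies $\eta_ig(\delta/\eta_i)=O(\delta\ln(1/\delta))$. The other indices satisfy $\eta_ig(\delta/\eta_i)\le2\sqrt{\delta\eta_i}$, which is at most $2\delta$ and decreases geometrically. The terms subtracted from $0.3$ in (10) thus total
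$$O\Big(\sqrt{\eta_0}+\sqrt\beta+\sqrt{k\delta\ln^3(1/\delta)/\eta_0}\Big).$$

As $a_0\to0$, both $\beta\le6\ln(kJ)/(kJ)$ and $k\delta\ln^3(1/\delta)=O(a_0\ln^3(1/a_0))$ tend to zero, uniformly in $k\ge2$. Choose first $\eta_0$ and then $a_0$ as small absolute constants, so that the total is at most $0.1$. Then $\mathbb E\min_{\Gamma_r}\Psi\ge0.2B\sqrt r$.

The minimum also changes by at most $2$ when one symbol changes. By McDiarmid's inequality, it falls below $0.1B\sqrt r$ with probability at most $\exp(-(0.1B\sqrt r)^2/(2N))=e^{-B/200}$. ∎

## References

[1] B. Moav, R. Gabrys, and E. Yaakobi, "Efficient synthesis for two-dimensional strand arrays with row constraints," arXiv:2601.07968, 2026.

[2] A. Lenz, Y. Liu, C. Rashtchian, P. H. Siegel, A. Wachter-Zeh, and E. Yaakobi, "Coding for efficient DNA synthesis," in *Proc. IEEE ISIT*, 2020.

[3] B. Moav, R. Gabrys, and E. Yaakobi, "Complex DNA synthesis sequences," 2025.

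[4] H. Jin, J. Ou, and P. R. Kumar, "The throughput of irreducible closed Markovian queueing networks: Functional bounds, asymptotic loss, efficiency, and the Harrison–Wein conjectures," *Math. Oper. Res.*, vol. 22, 1997.

[5] J. M. Harrison and L. M. Wein, "Scheduling networks of queues: Heavy traffic analysis of a two-station closed network," *Oper. Res.*, vol. 38, 1990.

[6] E. W. Myers, "An $O(ND)$ difference algorithm and its variations," *Algorithmica*, vol. 1, 1986.

[7] M. Kiwi, M. Loebl, and J. Matoušek, "Expected length of the longest common subsequence for large alphabets," *Adv. Math.*, vol. 197, 2005.

[8] H. Rost, "Non-equilibrium behaviour of a many particle process: Density profile and local equilibria," *Z. Wahrsch. Verw. Gebiete*, vol. 58, 1981.

[9] M. Balázs, E. Cator, and T. Seppäläinen, "Cube root fluctuations for the corner growth model associated to the exclusion process," *Electron. J. Probab.*, vol. 11, 2006.

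[10] M. Axenovich, Y. Person, and S. Puzynina, "A regularity lemma and twins in words," *J. Combin. Theory Ser. A*, vol. 120, 2013.

[11] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *SIAM J. Comput.*, vol. 46, 2017.

[12] L. Chayes, "On the absence of directed fractal percolation," *J. Phys. A*, vol. 28, 1995.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
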